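# Sharp and Adaptive Spatial Anomaly Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anomalies in spatial data often occupy regions that are non-convex, perforated or disconnected. For such regions on a lattice of $n$ points, Wang and Zheng (2025) bounded the localization error of a computationally intractable estimator, leaving a logarithmic gap to their lower bound. We propose an estimator that runs in nearly linear time, adapts to the mean and complexity of each region, and allows a growing number of regions of unequal sizes. Over the model class of Wang and Zheng, with standardized signal $\theta$ satisfying $n^{-1/2}\ll\theta^2\ll\log n$, we show that the minimax risk is $(2+o(1))\,\Gamma\sqrt n\,\theta^{-2}\log(\sqrt n\theta^2)$ for an explicit geometric constant $\Gamma$. The estimator attains this risk within any prescribed factor greater than one. We also determine the risk for stronger signals, and the thresholds for counting, localizing and exactly recovering the anomalies. The upper bounds extend to general dimensions and to dependent Gaussian errors.

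## 1 Introduction

A marine heatwave on a temperature map, or a lesion in a medical image, is a set of locations where the mean of the data departs from a baseline. Such sets may have rough boundaries, holes and several components. Spatial anomaly detection asks how many of them there are and which locations belong to each.

Wang and Zheng (2025) studied this problem on a square lattice of $n$ points. Their regions have at most $K$ segments on each vertical line, have size of order $n$, and are farther apart than their diameters. Write $\theta=\Delta/\sigma$ for the smallest standardized mean shift. Their main theorem assumes $\theta^2\gtrsim n^{-1/2}\log^{1+c}n$ with $c>0$. It states that a double penalized least squares estimator, DPLS-SAD, finds the number of regions and localizes each with error $O(\sqrt n\,\theta^{-2}\log n)$. Their lower bound for bounded $\theta$ has order $\sqrt n\,\theta^{-2}$. They describe the optimization as NP-hard, and the theorem does not cover their approximate algorithm.

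Other spatial results concern different shapes or different goals. Scan statistics test whether a cluster is present (Arias-Castro et al., 2011). Minimax rates for sets with smooth or convex boundaries are classical (Korostelev and Tsybakov, 1993; Mammen and Tsybakov, 1995). Edge penalties and dyadic trees give error bounds proportional to a boundary complexity times a logarithm (Fan and Guan, 2018; Madrid Padilla et al., 2021; Yu et al., 2022). Recently, Bonnerjee et al. (2026) gave a fast method for axis-parallel rectangles under general dependence. Like theirs, our procedure screens blocks, groups them and refines each group.

We also draw on work for sequences. A segment becomes detectable when its energy exceeds twice the logarithm of its number of distinguishable positions (Dümbgen and Spokoiny, 2001; Jeng et al., 2010; Chan and Walther, 2013). For a single segment of known height, Brunel (2018) showed that a logarithmic factor in the estimation risk is caused by short segments. Verzelen et al. (2023) separate detection from localization for multiple changepoints, and Kaddouri and Ndaoud (2026) treat labels generated by a Markov chain. Our penalty is modelled on the $k\log(n/k)$ penalties of Birgé and Massart (2001) and Abramovich et al. (2006).

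In this paper we obtain the conclusion of the main theorem of Wang and Zheng under weaker assumptions and with a fast estimator. We then determine the minimax risk over their class, including its constant. The table summarizes the comparison.

| | Wang and Zheng (2025), Theorem 1 | This paper |
|---|---|---|
| Signal for counting | $\theta^2\gtrsim n^{-1/2}\log^{1+c}n$ | $\theta^2\gg n^{-1}$, also necessary |
| Signal for localization | $\theta^2\gtrsim n^{-1/2}\log^{1+c}n$ | $\theta^2\gg n^{-1/2}$, also necessary |
| Error when $\theta^2\ll\log n$ | $C\sqrt n\,\theta^{-2}\log n$ | $2\Gamma\sqrt n\,\theta^{-2}\log(\sqrt n\theta^2)$, asymptotically exact |
| Signal for zero error | $\theta^2\gtrsim\sqrt n\log n$ | sharp threshold $\theta^2=(1+\sqrt2)^2\log n$ |
| Regions | boundedly many, of size $\asymp n$ | growing number, unequal sizes |
| Computation | combinatorial search | nearly linear time |

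Section 2 presents the model and the estimator, and Section 3 gives its non-asymptotic guarantee. Section 4 contains the minimax results and Section 5 the extensions. The algorithm and all proofs are in the Supplementary Material, which follows the references.

## 2 Detection of spatial anomalies

### 2.1 Model setup

We observe
$$Y(s)=\mu(s)+\varepsilon(s),\qquad s\in\mathcal S=\{1,\dots,\sqrt n\}^2 .$$
There are $m^*\ge0$ disjoint nonempty anomaly regions $R_1^*,\dots,R_{m^*}^*$. The mean equals $\mu_j^*\ne\mu_0^*$ on $R_j^*$ and $\mu_0^*$ elsewhere. Different regions may share a mean.

**Assumption 1.** (Sub-Gaussian errors) *The errors are independent, and $\mathbb Ee^{t\varepsilon(s)}\le e^{t^2\sigma^2/2}$ for all $t\in\mathbb R$ and $s\in\mathcal S$.*

The Orlicz norm condition of Wang and Zheng implies Assumption 1 after multiplying $\sigma$ by an absolute constant (Vershynin, 2018, Proposition 2.5.2). Like them, we take $\mu_0^*$ and $\sigma$ as known. Put $\theta_j=|\mu_j^*-\mu_0^*|/\sigma$. From now on the data are standardized so that $\mu_0^*=0$ and $\sigma=1$.

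We write $Y(R)=\sum_{s\in R}Y(s)$, and likewise for other fields. Distances and diameters are Euclidean. The localization error is $D(R,R')=|R\triangle R'|$.

### 2.2 Regional complexity and the smooth class

A *column* is a vertical lattice line, and an *interval* is a set of consecutive points in a column. The *segments* of $R$ are the maximal intervals contained in $R$. Its *gaps* are the intervals between successive segments in a column. We use three summaries of a region:

- $k(R)$ is its total number of segments;
- $\operatorname{col}(R)$ is the number of columns that it meets;
- $\operatorname{thin}(R,\ell)$ is the total length of those segments and gaps whose length is at most $\ell$.

**Definition 1.** (Smooth model class) *Fix an integer $K\ge1$ and constants $0<d_A<d_B<1$ and $0<C_R<\pi d_A^2/4$. The class $\mathcal Q_n(\theta)$ consists of the distributions satisfying Assumption 1 in which every region has at most $K$ segments per column and*
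$$\theta_j\ge\theta,\qquad |R_j^*|\ge C_Rn,\qquad \operatorname{diam}R_j^*\le d_A\sqrt n,\qquad \operatorname{dist}(R_i^*,R_j^*)\ge d_B\sqrt n\quad(i\ne j).$$

This is the class in Theorem 1 of Wang and Zheng, without their restriction on $\theta$. The upper bound on $C_R$ is the area of a disc of diameter $d_A$, which is the largest area compatible with that diameter.

### 2.3 Penalized criterion and estimator

Fix an accuracy parameter $\eta\in(0,1/50]$. Set $\lambda=1+8\eta$, $\beta=2\eta^{-5}$ and $\mathcal A=\{\pm(1+\eta)^i:i\in\mathbb Z\}$. These constants are chosen to keep the proofs short and are not tuned for practice. Define
$$\psi(k,y)=\inf_{g\in\{1,2,\dots\}}\{gk+ye^{-g}\},$$
which equals $k\log(e+y/k)+O(k)$. For a region $R$, a mean $a\in\mathcal A$ and a search volume $v$, let
$$J_v(R,a)=aY(R)-\frac{a^2|R|}{2}-\lambda\,\psi\big(k(R),a^2v\big)-\beta k(R).$$
The first two terms are half the reduction in squared loss from fitting the mean $a$ on $R$. The quantity $a^2v$ counts the positions that can be distinguished at signal level $a$.

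The *screen–link–segment* (SLS) estimator takes a radius $r\in[1,\sqrt n]$, a margin $\kappa\in(0,1]$ and a threshold $\tau\ge1$.

1. **Screen.** Tile $\mathcal S$ by square cells with $b=\lfloor\kappa r/3\rfloor+1$ points per side, truncated at the border. Flag a cell $B$ if
$$|Y(B)|>\sqrt{2\tau|B|}\qquad\text{or}\qquad\max_{R\subset B,\,a\in\mathcal A}J_{|B|}(R,a)>3\tau .$$
2. **Link.** Join two flagged cells if their distance is at most $r$. Call the connected components *clusters*, and let $\hat m$ be their number. The window $\widehat V_j$ consists of the points within distance $r$ of cluster $j$ and of no other cluster. Let $\hat v_j$ be the number of points of $\mathcal S$ within distance $3r$ of cluster $j$.
3. **Segment.** Let $(\widehat R_j,\hat a_j)$ maximize $J_{\hat v_j}(R,a)$ over $R\subset\widehat V_j$ and $a\in\mathcal A$.

SLS does not require $K$, $m^*$, or the sizes and means of the regions. For fixed $\eta$ and $\kappa$ it can be computed exactly in $O\big(n\log^2(n+\|Y\|_\infty)\big)$ operations; see Section A.

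## 3 Consistency theory

We replace the requirement that regions have size of order $n$ by a local signal condition. Below, $C_0$ is a sufficiently large constant depending only on $\eta$ and $\kappa$.

**Definition 2.** (Visible patch) *A nonempty set $P\subset R_j^*$ is a visible patch if $\operatorname{diam}P\le r$ and*
$$\theta_j^2|P|\ge C_0\min\left\{\frac{r^2\tau}{|P|},\ \ k(P)\log\Big(e+\frac{\theta_j^2r^2}{k(P)}\Big)+\tau\right\}.\tag{3.1}$$

**Assumption 2.** (Separation and signal strength)

*(i) Distinct regions are at distance at least $(1+\kappa)r$.*

*(ii) Each region is the union of a finite sequence of visible patches $P_1,P_2,\dots$ with $\operatorname{diam}(P_i\cup P_{i+1})\le r$. Overlaps and repetitions are allowed.*

A region in $\mathcal Q_n(\theta)$ will be a single patch. Sequences of patches also permit bands and nested rings whose diameters far exceed their separation.

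Let $k_j=k(R_j^*)$, and let $v_j$ be the number of points of $\mathcal S$ within distance $4r$ of $R_j^*$. Put
$$L_j=\log\Big(e+\frac{\theta_j^2v_j}{k_j}\Big),\qquad \ell_j=\frac{(2+50\eta)L_j}{\theta_j^2}.$$

**Theorem 1.** (Consistency) *Suppose Assumptions 1 and 2 hold. There is a constant $C_1$, depending only on $\eta$ and $\kappa$, with the following properties.*

*(i) On an event $\Omega$ of probability at least $1-C_1nr^{-2}e^{-\tau}$ we have $\hat m=m^*$. After relabelling, each $\widehat V_j$ contains $R_j^*$ and meets no other region.*

*(ii) Fix $j$ and $x\ge0$ such that*
$$\theta_j^2|R_j^*|\ge C_1(k_jL_j+x).\tag{3.2}$$
*Then on $\Omega$, outside a further event of probability at most $4e^{-x}$,*
$$D(\widehat R_j,R_j^*)\le\min\Big\{q_j\lfloor\ell_j\rfloor,\ \operatorname{thin}(R_j^*,\ell_j)\Big\}+\frac{C_1(k_j+x)}{\theta_j^2},\tag{3.3}$$
*where $q_j=k_j-\operatorname{col}(\widehat R_j\cap R_j^*)\le k_j$.*

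Each region is recovered at a rate set by its own signal and complexity. The logarithm is paid only on short segments and gaps. For example, with constant signal, a disc of radius of order $\sqrt n$ is recovered with error $O(\sqrt n)$.

The number of regions may grow. Suppose that the signals are constant and that the regions have diameter at most $r$, area of order $r^2$ and $O(r)$ segments. Take $\tau=x=2\log n$. If $r^2\gg\log n$, as many as order $n/r^2$ separated regions are all recovered with vanishing relative error.

Whenever SLS is applied to $\mathcal Q_n(\theta)$, we take $r=d_A\sqrt n$ and $\kappa=\min\{1,d_B/d_A-1\}$.

**Corollary 1.** *There is a constant $C$, depending only on $\eta,K,C_R,d_A,d_B$, such that the following holds over $\mathcal Q_n(\theta)$ for large $n$. If $n\theta^2\ge C\tau$, then $\mathbb P(\hat m\ne m^*)\le Ce^{-\tau}$. If also $\sqrt n\theta^2\ge C$, then with probability at least $1-Ce^{-\tau}$ we have $\hat m=m^*$ and*
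$$D(\widehat R_j,R_j^*)\le\frac{3K\sqrt n\,\log\min\{\sqrt n\theta_j^2,\,n\}+C(\sqrt n+\tau)}{\theta_j^2},\qquad j=1,\dots,m^*.$$

Taking $\tau=\sqrt n\log n$ gives both the error bound and the probability bound in Theorem 1 of Wang and Zheng.

**Remark 1.** Some length scale must be supplied, since two distant discs with the same mean could otherwise be one region or two. In DPLS-SAD this role falls to the ratio of the penalty per region to the penalty per point of its convex hull. When $C_R$ is small, no single ratio handles the whole class. Consider noiseless data and discs of radius $z\sqrt n$ with a common mean, where $C_R<\pi z^2$. Keeping two distant, horizontally aligned discs apart requires a ratio of $O(zn)$. Keeping together three discs at the vertices of an equilateral triangle of side $d_A\sqrt n/2$ requires a ratio of at least $cn$, with $c$ independent of $z$. These requirements conflict for small $z$. We therefore group by distance, and our proofs use no result of that paper.

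## 4 Minimax optimal spatial detection

Define the loss $\mathcal L$ as $\max_jD(\widehat R_j,R_j^*)$ under the best relabelling when $\hat m=m^*$, and as $n$ otherwise. An empty maximum is zero. The minimax risk is
$$\mathfrak R_n(\theta)=\inf\ \sup_{Q\in\mathcal Q_n(\theta)}\mathbb E_Q\mathcal L,$$
where the infimum is over all estimators.

### 4.1 Exact asymptotic risk

The part of a disc of diameter $d_A$ that lies in a central strip of width $z$ has area
$$h(z)=\int_0^{d_A}\min\Big\{z,\sqrt{d_A^2-t^2}\Big\}\,dt .$$
This function is continuous and strictly increasing on $[0,d_A]$. Let $w\in(0,d_A)$ solve $h(w)=C_R$, and set
$$\Gamma=Kd_A-w>0 .$$

**Theorem 2.** (Minimax risk) *Let $n\to\infty$ and $\theta=\theta_n$.*

*(i) If $\sqrt n\theta^2$ is bounded, then $\mathfrak R_n(\theta)\asymp n$.*

*(ii) If $\sqrt n\theta^2\to\infty$ and $\theta^2=o(\log n)$, then*
$$\mathfrak R_n(\theta)=(2+o(1))\,\Gamma\,\frac{\sqrt n\,\log(\sqrt n\theta^2)}{\theta^2}.$$

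*(iii) If $\theta^2=\rho\log n$ for a fixed $\rho\in(0,1)$ such that $1/\rho$ is not an integer, then*
$$\mathfrak R_n(\theta)=(1+o(1))\,\Gamma\,\lfloor1/\rho\rfloor\sqrt n .$$

*(iv) If $\theta^2=\rho\log n$ for a fixed $\rho>1$, then*
$$\mathfrak R_n(\theta)=n^{\frac12-\frac{(\rho-1)^2}{8\rho}+o(1)}.$$

*Given $\alpha>0$, take $\tau=\log^2n$ and a sufficiently small fixed $\eta$. For large $n$, the maximal risk of SLS is then at most $(1+\alpha)\mathfrak R_n(\theta)$ in (ii) and (iii), and at most $n^\alpha\mathfrak R_n(\theta)$ in (iv).*

For constant signal the risk is asymptotic to $\Gamma(\sigma^2/\Delta^2)\sqrt n\log n$, so the logarithm missing from the earlier lower bound is necessary. For signals close to $\theta^2=n^{-1/2}$, the earlier upper bound is too large by an unbounded factor.

The constant has a geometric meaning. A region has at most about $Kd_A\sqrt n$ segments, and about $w\sqrt n$ of them are needed to carry its area. Each remaining segment can hide a piece or a hole of length about $2\theta^{-2}\log(\sqrt n\theta^2)$. Lengths are integers, which produces the steps in (iii).

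Part (i) is close to Theorem 2 of Wang and Zheng and is included for completeness. The exponent in (iv) agrees with the known one for selecting $\sqrt n$ unstructured variables out of $n$ (Ji and Jin, 2012; Butucea et al., 2018), although here the anomalies contain order $n$ points.

### 4.2 Thresholds for counting, localization and exact recovery

**Theorem 3.** (Phase transitions) *The following statements hold for error probabilities that are uniform over $\mathcal Q_n(\theta)$.*

*(i) Some estimator has $\mathbb P(\hat m\ne m^*)\to0$ if and only if $n\theta^2\to\infty$.*

*(ii) $\mathfrak R_n(\theta)=o(n)$ if and only if $\sqrt n\theta^2\to\infty$.*

*(iii) Let $\theta^2=\rho\log n$. If $\rho>(1+\sqrt2)^2$, then SLS with $\tau=\log^2n$ and small $\eta$ has $\mathbb P(\mathcal L=0)\to1$. If $\rho<(1+\sqrt2)^2$, then $\inf_Q\mathbb P_Q(\mathcal L=0)\to0$ for every estimator.*

Thus, throughout the range $n^{-1}\ll\theta^2\lesssim n^{-1/2}$, the anomalies can be counted although their shapes cannot be estimated.

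## 5 Extensions to general dimensions and dependent data

### 5.1 General dimensional data

Let $\mathcal S=\prod_{i=1}^d\{1,\dots,n_i\}$, with $n=\prod_in_i$ and $n_{\max}=\max_in_i$. Take columns parallel to a longest axis. For $r\ge1$, use cubic cells of side $\lfloor\kappa r/(3\sqrt d)\rfloor+1$ and put $\omega=\prod_i\min\{n_i,r\}$.

**Theorem 4.** *Theorem 1 holds in this setting, with $r^2$ replaced by $\omega$ in (3.1) and in the probability of $\Omega$. The constants also depend on $d$.*

Under the geometric assumptions of Theorem 5 of Wang and Zheng, take $r=d_An_{\max}$. Then $\omega\asymp n$ and $k_j\asymp n/n_{\max}$. If $n\theta^2\ge C\tau$ and $n_{\max}\theta^2\ge C$, then with probability at least $1-Ce^{-\tau}$ every error is at most
$$\frac{C}{\theta^2}\Big\{\frac n{n_{\max}}\log(n_{\max}\theta^2)+\tau\Big\}.$$
This uses smoothness along one axis only. We make no optimality claim for their smaller class, which is smooth along every axis.

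### 5.2 Spatially dependent data

**Theorem 5.** *Theorems 1–4 and Corollary 1 remain true if Assumption 1 is enlarged to allow any centred Gaussian error field whose covariance matrix has largest eigenvalue at most $\sigma^2$.*

For a stationary field, $\sigma^2$ may be taken as the sum of the absolute autocovariances. Exponentially decaying correlation therefore leaves the rate in Corollary 1 unchanged.

# Supplementary Material

## A Algorithm for fast detection

Consider maximizing $J_v(R,a)$ over $R\subset V$ and $a\in\mathcal A$, where $v\le n$. The empty set has value zero. A positive value forces $(n\|Y\|_\infty)^{-1}\le|a|\le2\|Y\|_\infty$. For nonempty $R$, the infimum defining $\psi$ is attained at some $g\le1+\log(e+a^2v)$. Hence only $O(\log^2(n+\|Y\|_\infty))$ pairs $(a,g)$ need to be examined.

For each pair, put $\gamma=\lambda g+\beta$ and maximize $aY(R)-a^2|R|/2-\gamma k(R)$. This problem separates over the segments of $V$. On a segment $s_1,s_2,\dots$, it is solved by the two-state recursion of Viterbi (1967):
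$$O_i=\max\{O_{i-1},I_{i-1}\},\qquad I_i=\max\{O_{i-1}-\gamma,\ I_{i-1}\}+aY(s_i)-a^2/2,$$
with $O_0=0$ and $I_0=-\infty$, followed by backtracking. Here $O_i$ and $I_i$ are the best values with $s_i$ outside and inside $R$. Subtract $\lambda a^2ve^{-g}$, choose the best pair, and compare with the empty set. Each pair costs $O(|V|)$ operations.

The cells are disjoint, and so are the windows. Each point or cell is within distance $3r$ of $O(\kappa^{-2})$ cells, so the linking step costs $O(n)$. This gives the running time stated in Section 2.3.

## B Proofs of the theorems

The letter $C$ denotes constants depending only on $\eta$ and $\kappa$. From Section B.4 onwards they may also depend on the other fixed parameters.

### B.1 Preliminary lemmas

Let $\partial R$ be the set of vertical edges of $\mathbb Z^2$ with exactly one endpoint in $R$. Then $|\partial R|=2k(R)$ and $\partial(R\triangle T)=\partial R\triangle\partial T$. A finite set is determined by its boundary. The boundaries of $R\cap T$ and $R\setminus T$ lie in $\partial R\cup\partial T$, so each of these sets has at most $k(R)+k(T)$ segments.

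The function $\psi$ is nondecreasing in both arguments and concave in the first, with $\psi(0,y)=0$. It satisfies
$$\psi(k+f,y)\le\psi(k,y)+\psi(f,y)\le\psi(k+f,y)+k+f,\tag{B.1}$$
$$\psi(q,y)\le q\log(e+y/k)+2k\qquad(0\le q\le k,\ k\ge1).\tag{B.2}$$
The first inequality in (B.1) follows from concavity. For the second, given any $g$, use $g+1$ in both middle terms. For (B.2), take $g=\lceil\log(e+y/k)\rceil$.

In Lemmas 1–3, $\zeta(s)=\pm\varepsilon(s)$ with nonrandom signs, and $V,T\subset\mathcal S$ are nonrandom and nonempty. The first lemma bounds a discrete analogue of the upward truncated variation studied by Łochowski (2011).

**Lemma 1.** *For $u\in\mathbb R$ and $g\ge1$, let $Z=\max_{R\subset V}\{u\zeta(R)-u^2|R|/2-gk(R)\}$. Then $\mathbb Ee^{Z/2}\le\exp(u^2|V|e^{-g})$.*

*Proof.* List $V$ column by column, from bottom to top, as $s_1,\dots,s_{|V|}$. Put $X_i=u\zeta(s_i)-u^2/2$, so that $\mathbb Ee^{X_i}\le1$ and $\mathbb EX_i=-u^2/2$. Starting from $U_0=W_0=0$, define
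$$U_i=\min\{g,(U_{i-1}+X_i)_+\},\qquad W_i=W_{i-1}+(U_{i-1}+X_i-g)_+ .$$
Then $X_i\le(U_i-U_{i-1})+(W_i-W_{i-1})$. The sum of the $X_i$ over a segment is therefore at most $g$ plus the increase of $W$ along it. Since $W$ is nondecreasing, $Z\le W_{|V|}$.

Let $c=1/(e^g-1)$ and $\phi(y)=1+c(e^y-1-y)$, so that $\phi\ge\phi(0)=1$. For $y\ge g$,
$$2\phi'(y)=2c(e^y-1)\ge1+c(e^y-1)\ge\phi(y),$$
and hence $\phi(y)\ge e^{(y-g)/2}\phi(g)$. Considering whether $U_{i-1}+X_i$ lies below, in or above $[0,g]$ gives
$$e^{(W_i-W_{i-1})/2}\phi(U_i)\le\phi(U_{i-1}+X_i).$$
For fixed $y$ we have $\mathbb E\phi(y+X_i)\le\phi(y)+cu^2/2\le(1+cu^2/2)\phi(y)$. By independence and iteration, $\mathbb Ee^{W_{|V|}/2}\le\exp(cu^2|V|/2)$. Finally, $c/2\le e^{-g}$. ∎

**Lemma 2.** *Let $x\ge0$. With probability at least $1-e^{-x}$, for all $R\subset V$ and $u\in\mathbb R$,*
$$|u\zeta(R)|\le(1-5\eta)\frac{u^2|R|}2+\lambda\psi\big(k(R),u^2|V|\big)+\frac{2k(R)}\eta+3x,\tag{B.3}$$
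$$|u\zeta(R)|\le u^2|V|+\frac{2k(R)}\eta+2x.\tag{B.4}$$

*Proof.* For integers $i\ge0$ and $k\ge1$, put
$$y_i=(1+\eta)^i,\qquad u_i=\sqrt{y_i/|V|},\qquad x_{ik}=x+k+\tfrac\eta2\log y_i+\log(6/\eta^2).$$
Let $g$ attain $\psi(k,y_i)$. Apply Lemma 1 with $\pm u_i$ and $g+1$, followed by Markov's inequality. Except with probability $2e^{-x_{ik}}$, every $R\subset V$ with $k(R)=k$ satisfies
$$u_i|\zeta(R)|\le u_i^2|R|/2+\psi(k,y_i)+k+2x_{ik}.$$
Since $\sum_iy_i^{-\eta/2}\le5/\eta^2$ and $\sum_ke^{-k}<0.6$, the exceptional probabilities sum to at most $e^{-x}$. Also $\log y\le\psi(k,y)$ for $k\ge1$. So with probability at least $1-e^{-x}$, for all $i$ and all nonempty $R\subset V$, with $k=k(R)$,
$$u_i|\zeta(R)|\le u_i^2|R|/2+(1+\eta)\psi(k,y_i)+3k+2\log(6/\eta^2)+2x .$$

Given $u$, put $y=u^2|V|$ and choose the least $i$ with $y_i\ge y$. Then $y_i\le(1+\eta)y+1$, so $u_i^2|R|\le(1+\eta)u^2|R|+1$. Replacing $g$ by $g+1$ shows that $\psi(k,y_i)\le\psi(k,y)+2k$. Since $6+2\log(6/\eta^2)\le1/\eta$ for $\eta\le1/50$, we obtain
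$$|u\zeta(R)|\le(1+\eta)\big\{u^2|R|/2+\psi(k,u^2|V|)\big\}+k/\eta+2x.\tag{B.5}$$
The bound $\psi(k,y)\le k+y/e$ now gives (B.4). For (B.3), apply (B.5) at $tu$ with $t=(1-5\eta)/(1+\eta)$, divide by $t$, and use $(1+\eta)^2/(1-5\eta)\le\lambda$ and $1/t\le3/2$. ∎

Call an interval $I$ *anchored* to $T$ if $\partial I$ meets $\partial T$.

**Lemma 3.** *Fix $u>0$. Let $Z$ be the maximum of $u\zeta(G)-u^2|G|/2$ over the sets $G\subset\mathcal S$ all of whose segments are anchored to $T$. Then $\mathbb Ee^{Z/4}\le4^{k(T)}$. In particular, $Z\le6k(T)+4x$ with probability at least $1-e^{-x}$.*

*Proof.* For each edge $o\in\partial T$, let $M_o^+$ be the maximum of $u\zeta(I)-u^2|I|/2$ over intervals $I\subset\mathcal S$, including the empty one, that start just above $o$ and cross no edge of $\partial T$. Define $M_o^-$ in the same way below $o$.

Cut the segments of $G$ at the edges of $\partial T$. Every resulting piece starts or ends at such an edge, and the pieces are disjoint. Thus $Z\le\sum_oM_o^++\sum_oM_o^-$.

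The maximal inequality for nonnegative supermartingales gives $\mathbb P(M_o^\pm\ge y)\le e^{-y}$, so $\mathbb Ee^{M_o^\pm/2}\le2$. Within each of the two sums, the $2k(T)$ terms depend on disjoint sets of errors. The Cauchy–Schwarz inequality gives the moment bound, and Markov's inequality gives the tail bound. ∎

### B.2 Proof of Theorem 1(i)

We use four properties of the cells.

- There are at most $Cn/r^2$ cells.
- Each has diameter less than $\kappa r/2$ and at most $2r^2$ points.
- A set of diameter at most $r$ meets at most $N_0=(3/\kappa+2)^2$ cells.
- Intersecting a set with a cell does not increase its number of segments.

Suppose a cell $B$ meets no region. The first test flags it with probability at most $2e^{-\tau}$. By (B.3) with $V=B$ and $x=\tau$, the second test flags it with probability at most $e^{-\tau}$.

For each patch $P\subset R_j^*$ in Assumption 2, designate a cell $B$ such that $P'=P\cap B$ has at least $|P|/N_0$ points. We claim that $B$ is flagged with probability at least $1-e^{-\tau}$.

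If the first term attains the minimum in (3.1), then for large $C_0$,
$$|\mathbb EY(B)|\ge\theta_j|P|/N_0>2\sqrt{2\tau|B|}.$$
Here we used that $B$ meets only one region. The claim follows from the sub-Gaussian tail bound.

Otherwise, choose $a\in\mathcal A$ with the sign of $\mu_j^*$ and $\theta_j/2\le|a|\le\theta_j$. With probability at least $1-e^{-\tau}$,
$$a\varepsilon(P')\ge-\theta_j\sqrt{2\tau|P'|}\ge-\theta_j^2|P'|/8-4\tau .$$
Since $a\mu_j^*-a^2/2\ge3\theta_j^2/8$, inequality (B.2) gives
$$J_{|B|}(P',a)\ge\frac{\theta_j^2|P|}{4N_0}-4\tau-Ck(P)\log\Big(e+\frac{\theta_j^2r^2}{k(P)}\Big)>3\tau$$
for large $C_0$. This proves the claim.

Let $\Omega$ be the event that all designated cells are flagged and every flagged cell meets a region. A union bound over the cells gives the stated probability.

On $\Omega$, flagged cells that meet different regions are more than $r$ apart. The designated cells of consecutive patches are linked. Every point of $R_j^*$ is within distance $r$ of a designated cell of $R_j^*$, so every other flagged cell meeting $R_j^*$ joins the same cluster. Hence clusters and regions correspond one to one. Each point of $R_j^*$ is within distance $r$ of its own cluster and farther than $r$ from all others. The assertion about the windows follows. ∎

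### B.3 Proof of Theorem 1(ii)

Drop the index $j$, write $T=R_j^*$, and assume by symmetry that $\mu_j^*=\theta>0$. Let $V$ be the nonrandom set of points within distance $3r/2$ of $T$. On $\Omega$,
$$T\subset\widehat V\subset V,\qquad|V|\le\hat v\le v,\qquad Y=\theta\mathbf 1_T+\varepsilon\ \text{ on }\widehat V .$$

Let $\zeta=-\varepsilon$ on $T$ and $\zeta=\varepsilon$ elsewhere. Apply Lemma 2 to $(V,\varepsilon)$, $(T,\varepsilon)$ and $(V,\zeta)$. Apply Lemma 3 to $(T,\zeta)$ with $u=\eta\theta/2$. The exceptional events have total probability at most $4e^{-x}$, and the rest of the argument is deterministic. Write $J=J_{\hat v}$.

**Step 1: the fitted mean.** Apply (B.4) on $T$ with $u=\eta^3\theta$ and rescale. For $R\subset T$ and $0<a\le\theta/(2\eta)$, this gives
$$|a\varepsilon(R)|\le\eta^2\theta^2|T|/2+\eta^{-5}k(R)+\eta^{-4}x.\tag{B.6}$$
We claim that for all $R\subset\widehat V$ and $a\in\mathcal A$,
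$$J(R,a)\le\frac{|T|}2\Big[(1+\eta^2)\theta^2-\min\{\theta^2,(a-\theta)^2\}\Big]+C(kL+x).\tag{B.7}$$

If $a<0$ or $a>\theta/(2\eta)$, then $aY(R)\le2\eta a^2|R|+a\varepsilon(R)$. Inequality (B.3) gives $J(R,a)\le3x$, which implies (B.7).

For the remaining $a$, split $R$ into $R\setminus T$ and $R\cap T$. Each has at most $k(R)+k$ segments. By (B.3) and (B.1), the contribution of $R\setminus T$ to $aY(R)-a^2|R|/2$ is at most
$$\lambda\psi(k(R),a^2\hat v)+\lambda\psi(k,a^2\hat v)+2\{k(R)+k\}/\eta+3x .$$
By (B.6), the contribution of $R\cap T$ is at most
$$(a\theta-a^2/2)_+|T|+\eta^2\theta^2|T|/2+\eta^{-5}\{k(R)+k\}+\eta^{-4}x .$$
The penalty in $J$ absorbs all terms involving $k(R)$, and $\psi(k,a^2\hat v)\le CkL$ by (B.2). This proves (B.7).

Now choose $a_0\in\mathcal A\cap[(1-\eta)\theta,\theta]$. By (B.6) and (B.2),
$$J(T,a_0)\ge(1-2\eta^2)\theta^2|T|/2-C(kL+x).$$
From here on, let $(S,a)=(\widehat R_j,\hat a_j)$ be the maximizer. Comparing the two bounds, and using (3.2) with $C_1$ large, gives $\min\{\theta^2,(a-\theta)^2\}\le4\eta^2\theta^2$. Therefore
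$$|a-\theta|\le2\eta\theta.\tag{B.8}$$

**Step 2: correcting part of the error.** Let $E=S\triangle T$. Give each interval $I$ the *type*
$$t(I)=1-|\partial I\cap\partial T|\in\{-1,0,1\}.$$
For a union $H$ of segments of $E$, let $t(H)$ be the sum of their types. Distinct segments of $E$ have disjoint boundaries. Counting boundary edges therefore gives
$$k(T\triangle H)=k+t(H),\qquad k(S\triangle H)=k(S)-t(H).$$

Write $\operatorname{pen}(i)=\lambda\psi(i,a^2\hat v)+\beta i$. Since $S\triangle H\subset\widehat V$, we have $J(S,a)\ge J(S\triangle H,a)$. The difference between their unpenalized parts is
$$a\zeta(H)-\frac{a^2}2|H\setminus T|-\Big(a\theta-\frac{a^2}2\Big)|H\cap T| .$$
By (B.8), $a\theta-a^2/2\ge(1-4\eta)a^2/2$. Hence
$$\operatorname{pen}\big(k(S)\big)-\operatorname{pen}\big(k(S)-t(H)\big)\le a\zeta(H)-(1-4\eta)\frac{a^2|H|}2.\tag{B.9}$$

**Step 3: segments of type $1$.** Let $F$ be their union and $f=k(F)=t(F)$ their number. Then $0\le k(S)-f=k+t(E\setminus F)\le k$. Take $H=F$ in (B.9). By (B.1), the left side is at least
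$$\lambda\psi(f,a^2\hat v)-\lambda(k+f)+\beta f .$$
By (B.3), the right side is at most
$$\lambda\psi(f,a^2\hat v)+2f/\eta+3x-\eta a^2|F|/2 .$$
Since $\beta\ge\lambda+2/\eta$, we get $\eta a^2|F|/2\le\lambda k+3x$. Thus $|F|\le C(k+x)/\theta^2$.

**Step 4: segments of type $0$ and long segments of type $-1$.** Let $G$ be the union of the segments of type $0$ and the segments of type $-1$ that are longer than $\ell$. Suppose there are $q'$ of the latter. Then $t(G)=-q'$ and $q'\le\min\{k,|G|/\ell\}$.

Take $H=G$ in (B.9). By (B.1), (B.2) and (B.8), the left side is at least
$$-\operatorname{pen}(q')\ge-\lambda q'L-Ck .$$
All segments of $G$ are anchored to $T$. Lemma 3 and the bound $\eta\theta/2\le\eta a$ give $a\zeta(G)\le\eta a^2|G|/2+C(k+x)$. Consequently,
$$(1-5\eta)\frac{a^2|G|}2\le\frac{\lambda}{1+25\eta}\cdot\frac{\theta^2|G|}2+C(k+x).$$
Here $(1-5\eta)a^2\ge(1-9\eta)\theta^2$, while $\lambda/(1+25\eta)\le1-10\eta$. Thus $|G|\le C(k+x)/\theta^2$.

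**Step 5: short segments of type $-1$.** Every remaining segment of $E$ has length at most $\lfloor\ell\rfloor$ and has both boundary edges in $\partial T$. It is therefore a union of segments and gaps of $T$, each of length at most $\ell$. The total length of the remaining segments is at most $\operatorname{thin}(T,\ell)$.

It remains to count them. A column containing $i$ segments of $T$ contains at most $i$ segments of $E$ of type $-1$, since each uses two edges of $\partial T$. If there are exactly $i$, their union has the same boundary as $T$ in that column, and so equals $T$ there. In that case $S\cap T$ misses the column. The number of segments of type $-1$ is thus at most $k-\operatorname{col}(S\cap T)$.

Adding the bounds from Steps 3–5 proves (3.3). ∎

### B.4 Proof of Corollary 1

In $\mathcal Q_n(\theta)$ we have $m^*\le1/C_R$ and $v_j\le n$. For large $n$,
$$C_R\sqrt n\le k_j\le K(d_A\sqrt n+1)\le K\sqrt n,\qquad L_j\le\log\big(e+\sqrt n\theta_j^2/C_R\big).\tag{B.10}$$
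If $n\theta^2\ge C\tau$, each region is itself a visible patch by the first term in (3.1). Theorem 1(i) gives the first assertion.

If also $\sqrt n\theta^2\ge C$, then (3.2) holds with $x=\tau$, and $\ell_j\le\{3\log(\sqrt n\theta_j^2)+C\}/\theta_j^2$. When $\theta_j^2>\sqrt n$, this gives $\lfloor\ell_j\rfloor=0$ for large $n$. The second assertion follows from (3.3) and a union bound over $j$. ∎

### B.5 Proof of Theorem 2: upper bounds

**Lemma 4.** *If $R\subset\mathcal S$ has diameter at most $d_A\sqrt n$, then $|R|\le n\,h\big(\operatorname{col}(R)/\sqrt n\big)+3\sqrt n$.*

*Proof.* Consider two columns that each contain more than $i$ points of $R$. The top point of one of them is at least $i$ above the bottom point of the other. Their horizontal distance is therefore at most $\sqrt{d_A^2n-i^2}$. So the number of columns with more than $i$ points is at most
$$\min\Big\{\operatorname{col}(R),\sqrt{d_A^2n-i^2}\Big\}+1 .$$
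Sum over the integers $0\le i\le d_A\sqrt n$ and compare with the integral defining $h$. ∎

The upper bound in (i) holds because $\mathcal L\le n$. In the other cases, apply Theorem 1 with $\tau=\log^2n$ and $x=\sqrt n$. Its hypotheses hold for large $n$, as in Section B.4. The exceptional events contribute $O(ne^{-\log^2n})$ to the risk, which is negligible in every case. We work outside them. All estimates below are uniform over the class.

**Cases (ii) and (iii).** Put
$$\ell_*=2\theta^{-2}\log(\sqrt n\theta^2).$$
Then $\ell_*=o(\sqrt n)$ and $\theta^{-2}=o(\ell_*)$. Moreover, $\ell_*\to\infty$ in (ii) and $\ell_*\to1/\rho$ in (iii).

Since $\log(e+y)/y$ is decreasing, (B.10) gives $\ell_j\le(1+26\eta)\ell_*$ for large $n$. By (3.3), $D(\widehat R_j,R_j^*)=o(n)$, so $|\widehat R_j\cap R_j^*|\ge(C_R-o(1))n$. Lemma 4 then gives $\operatorname{col}(\widehat R_j\cap R_j^*)\ge(w-o(1))\sqrt n$, and hence $q_j\le(\Gamma+o(1))\sqrt n$. Using (3.3) again,
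$$\mathcal L\le(\Gamma+o(1))\sqrt n\,\big\lfloor(1+26\eta)\ell_*\big\rfloor+o(\sqrt n\,\ell_*).$$
Taking $\eta$ small proves both upper bounds.

**Case (iv).** Fix $j$, use the notation $S,T,a,\zeta$ of Section B.3, and put $\rho_j=\theta_j^2/\log n\ge\rho$. By (3.3), $|S\triangle T|=O(\sqrt n)$. Since $|S|/\sqrt n\le k(S)\le k_j+|S\triangle T|$, we have $k(S)\asymp\sqrt n$. Also $\hat v\asymp n$.

Let $g$ attain $\psi(k(S),a^2\hat v)$. Comparing $g$ with $g+1$ and $g-1$ gives
$$g=\log\{a^2\hat v/k(S)\}+O(1)=\tfrac12\log n+o(\theta_j^2).$$
Set $\gamma=\lambda g+\beta$. By (B.8), $\lambda\theta_j/a\in[1,1+11\eta]$. So for large $n$,
$$\Big|\frac\gamma a-\frac{\theta_j}{2\rho_j}\Big|\le6\eta\theta_j .$$

The definition of $\psi$ gives $\operatorname{pen}(i)\le\operatorname{pen}(k(S))+\gamma\{i-k(S)\}$ for all $i\ge0$. If $I$ is a segment of $S\triangle T$, the left side of (B.9) with $H=I$ is therefore at least $\gamma t(I)$. It follows that
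$$\zeta(I)\ge\frac{\theta_j}2\Big\{\nu|I|+\frac{t(I)}{\rho_j}\Big\},\qquad\nu=1-18\eta.\tag{B.11}$$

Choose $\eta$ so small that $\nu>1/\rho$. For a fixed interval of length $l$ and type $t$, the threshold in (B.11) is nonrandom and positive. The probability of (B.11) is at most
$$\exp\Big\{-\frac{\theta_j^2(\nu l+t/\rho_j)^2}{8l}\Big\}\le n^{-\rho_j(\nu+t/\rho_j)^2/8}\ n^{-(l-1)(\nu^2-\rho^{-2})/8}.$$
For each $l$, there are at most $n$ intervals of type $1$ and at most $4k_j$ of the other types. Multiply by $l$ and sum over all intervals. The contribution to $\mathbb E|S\triangle T|$ is at most
$$C\Big\{n^{1-\rho_j(\nu+1/\rho_j)^2/8}+n^{\frac12-\rho_j(\nu-1/\rho_j)^2/8}\Big\}\le C\,n^{1-\frac\nu2-\frac{(\nu\rho-1)^2}{8\rho}}.$$
The last step uses the identity $\rho_j(\nu+1/\rho_j)^2=\rho_j(\nu-1/\rho_j)^2+4\nu$, and that $(\nu y-1)^2/y$ increases for $y>1/\nu$. Sum over the at most $1/C_R$ regions. The exponent tends to the one in (iv) as $\eta\to0$. ∎

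### B.6 Proof of Theorem 2: lower bounds

We use independent standard Gaussian errors and a single region of mean $\theta$. A wrong count incurs the maximal loss, so it suffices to consider estimators that return one set $\widehat R$.

**The prior.** Fix $w<w'<d'<d_A$, and let $\mathcal D$ be the disc of diameter $d_A\sqrt n$ concentric with $\mathcal S$. Call a column *inner* if it is within distance $w'\sqrt n/2$ of the centre. Call it *outer* if it is not inner but is within distance $d'\sqrt n/2$. Let $T_0$ consist of the lattice points of $\mathcal D$ in inner columns, so that $|T_0|=(h(w')+o(1))n$. Choose $c_0>0$ with
$$2Kc_0<\min\Big\{\sqrt{d_A^2-d'^2},\ h(w')-C_R\Big\}.$$

For an integer $1\le l\le c_0\sqrt n$, put $p=\lfloor c_0\sqrt n/l\rfloor$. A *block* is an interval made of $p$ consecutive *slots* of $l$ points each. Inside $\mathcal D$, place $K-1$ disjoint blocks in each inner column and $K$ in each outer column. The number of blocks is
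$$N=(Kd'-w'+o(1))\sqrt n .$$

Fix $\alpha\in(0,1)$. Independently in each block, select no slot with probability $\alpha$, and otherwise select one slot uniformly. Let $R_1^*$ be the symmetric difference of $T_0$ and the union of the selected slots. This region lies in $\mathcal D$ and has at most $K$ segments per column. For large $n$, its size is at least $|T_0|-Kc_0n\ge C_Rn$. The prior is therefore supported on $\mathcal Q_n(\theta)$.

**The Bayes risk.** Fix a block and condition on the selections in the others. Let $P_0$ be the law of the data when no slot of this block is selected, and $P_i$ the law when slot $i$ is selected. Put $\Lambda_i=dP_i/dP_0$. Under $P_i$, $\log\Lambda_i\sim N(l\theta^2/2,\,l\theta^2)$.

Let $z_i\in[0,1]$ be the fraction of slot $i$ that lies in $\widehat R\triangle T_0$. The expected number of errors in the block is at least
$$l\sum_{i=1}^p\Big\{\alpha\,\mathbb E_0z_i+\frac{1-\alpha}p\,\mathbb E_i(1-z_i)\Big\}\ \ge\ l\sum_{i=1}^p\mathbb E_0\min\Big\{\alpha,\frac{(1-\alpha)\Lambda_i}p\Big\}\ \ge\ l\chi,$$
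where, with $\Phi$ the standard normal distribution function,
$$\chi=(1-\alpha)P_1(\Lambda_1\le\alpha p)=(1-\alpha)\,\Phi\Big(\frac{\log(\alpha p)-l\theta^2/2}{\theta\sqrt l}\Big).\tag{B.12}$$
Summing over the blocks gives $\mathfrak R_n(\theta)\ge Nl\chi$.

**Case (i).** Take $\alpha=1/2$ and $l=\lfloor c_0\sqrt n/2\rfloor$. Then $\alpha p\ge1$ and $l\theta^2$ is bounded. So $\chi$ is bounded away from zero, and $Nl\chi\gtrsim n$.

**Cases (ii) and (iii).** Take $\alpha$ small and $l=\lfloor(1-\alpha)\ell_*\rfloor$. Then
$$\log(\alpha p)\ge(1-o(1))\log(\sqrt n\theta^2),\qquad l\theta^2/2\le(1-\alpha)\log(\sqrt n\theta^2).$$
The argument of $\Phi$ tends to infinity, so $\chi\to1-\alpha$. Let $n\to\infty$, and then let $\alpha\downarrow0$, $w'\downarrow w$ and $d'\uparrow d_A$. This gives the stated constants.

**Case (iv).** Take $\alpha=1/2$ and $l=1$. Then $\log(\alpha p)=\frac12\log n+O(1)$. Since $\log\Phi(-y)\sim-y^2/2$ as $y\to\infty$, we get $\chi=n^{-(\rho-1)^2/(8\rho)+o(1)}$, as required. ∎

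### B.7 Proof of Theorem 3

(i) If $n\theta^2\to\infty$, apply Corollary 1 with $\tau=\sqrt{n\theta^2}$. Conversely, compare pure Gaussian noise with the single region $T_0$ of mean $\theta$. The two error probabilities of any test sum to at least $2\Phi(-\theta\sqrt n/2)$. This is bounded away from zero along any subsequence on which $n\theta^2$ is bounded.

(ii) Necessity follows from Theorem 2(i), applied along a subsequence. For sufficiency, note that $\mathfrak R_n$ is nonincreasing in $\theta$, and apply Theorem 2(ii) to $\min\{\theta,1\}$.

(iii) For $\rho>1$, the exponent in Theorem 2(iv) is negative when $\rho>(1+\sqrt2)^2$ and positive when $\rho<(1+\sqrt2)^2$. In the first case, SLS satisfies $\mathbb P(\mathcal L\ne0)\le\mathbb E\mathcal L\to0$.

Now let $\rho<(1+\sqrt2)^2$, and use the prior of Section B.6 with $l=1$ and $\alpha=1/2$. If $\rho>1$, then $N\chi\to\infty$ because the exponent is positive. If $\rho\le1$, the same holds because (B.12) is bounded away from zero.

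The posterior mode maximizes the average probability of exact recovery. It is computed separately in the blocks, which are independent. It errs in a block whenever some slot $i$ is selected and $\Lambda_i\le\alpha p$, an event of probability $\chi$. The average probability of exact recovery is thus at most $(1-\chi)^N\to0$ for every estimator. ∎

### B.8 Proofs of Theorems 4 and 5

The dimension enters the proof of Theorem 1 only through the four properties of the cells listed in Section B.2. In dimension $d$, there are at most $Cn/\omega$ cells. Each has diameter less than $\kappa r/2$ and at most $2^d\omega$ points. A set of diameter at most $r$ meets at most $(3\sqrt d/\kappa+2)^d$ cells, and intersection with a cell still does not increase the number of segments. With these substitutions, the same proof gives Theorem 4.

For Theorem 5, standardize so that the covariance matrix satisfies $\Sigma\preceq I$. Let $\varepsilon'\sim N(0,I-\Sigma)$ be independent of $\varepsilon$. Then $\varepsilon+\varepsilon'$ has independent standard Gaussian coordinates. Conditional Jensen's inequality gives $\mathbb E\Psi(\varepsilon)\le\mathbb E\Psi(\varepsilon+\varepsilon')$ for every nonnegative convex function $\Psi$.

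The upper bounds use the law of the errors only through the exponential moments of linear forms and the exponential moments in Lemmas 1 and 3. Each is the expectation of the exponential of a maximum of affine functions, which is convex. These bounds therefore hold for $\varepsilon$, and so does everything derived from them. The lower bounds persist because the class has only been enlarged. ∎
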